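# The Limits of Minimizing Quadratic Functions in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum of a quadratic function with bounded coefficients can be estimated in constant time, with an error governed by the $\ell_\infty$ norm of the solution. We determine how far this norm can be weakened, and at what cost. Let $1<p<2$ and $q=p/(p-1)$. Up to logarithmic factors, estimating the minimum of a convex quadratic function over the normalized $\ell_p$ ball to within $\epsilon$ takes $\epsilon^{-2q}$ queries for algorithms that read a principal submatrix, $\epsilon^{-q-2}$ for non-adaptive algorithms, and $\epsilon^{-\max\{q,4\}}$ for adaptive algorithms. For unconstrained minimization, non-adaptive algorithms are still polynomially worse than adaptive ones when $p<1.54$. For $p=1$, constant time is impossible.

## 1 Introduction

Several statistical quantities, such as kernel estimates of divergences, are optimal values of large quadratic problems. Hayashi and Yoshida [8] showed that such a value can be estimated in time independent of the dimension $n$. Their algorithm samples $2^{\Theta(1/\epsilon^2)}$ indices and solves the problem restricted to them.

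The error of that algorithm is proportional to the squared $\ell_\infty$ norm of the original and sampled solutions, so a few large coordinates make the guarantee empty. Levi and Yoshida [12] therefore passed to the normalized $\ell_2$ norm. The optimal value itself, however, is bounded by the normalized $\ell_1$ norm of the solution. This leaves the range $1\le p<2$, where two questions arise. Is constant time still possible? If so, is sampling a submatrix still the right method?

**Our contributions:** For $A\in[-1,1]^{n\times n}$ and $d,b\in[-1,1]^n$, let
$$
f(v)=\frac1{n^2}\sum_{i,j}A_{ij}v_iv_j+\frac1n\sum_i\bigl(d_iv_i^2+b_iv_i\bigr),\qquad \|v\|_p=\Bigl(\frac1n\sum_i|v_i|^p\Bigr)^{1/p}.
$$
The function $f$ is the objective of [8] divided by $n^2$. We study two problems. In both, the answer must be within $\epsilon$ with probability at least $2/3$.

- **(U)** Given that $f$ has a global minimizer $v^*$ with $\|v^*\|_p\le1$, estimate $f(v^*)$.
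- **(B)** Given that $f$ is convex, estimate $\min_{\|v\|_p\le1}f(v)$.

A quadratic function with a global minimizer is convex, so (U) is a special case of (B).

**Theorem 1.1.** *Fix $1<p<2$ and let $q=p/(p-1)$. In the worst case over $n$, the query complexities are as follows.*

| Algorithms | Problem (B) | Lower bound for (U) |
|---|---|---|
| principal submatrix | $\tilde\Theta(\epsilon^{-2q})$ | $\Omega(\epsilon^{-2q})$ |
| non-adaptive | $\tilde\Theta(\epsilon^{-q-2})$ | $\Omega(\epsilon^{-q-2q/(q+2)})$ |
| adaptive | $\tilde\Theta(\epsilon^{-\max\{q,4\}})$ | $\Omega(\epsilon^{-q})$ |

*For $p=1$ and a small constant $\epsilon$, both problems need $\Omega(n)$ queries.*

Thus $\tilde O(\epsilon^{-4})$ queries suffice for either problem exactly when $p\ge4/3$. At $p=4/3$, the three exponents for (B) are $8$, $6$ and $4$. Adaptivity gives a polynomial saving for (B) at every $1<p<2$, and for (U) whenever $1<p<(8+2\sqrt2)/7\approx1.547$.

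Our bounds for (U) leave two gaps. The non-adaptive exponents differ by $4/(q+2)$, and the adaptive exponents match only for $p\le4/3$.

The upper bounds do not require the norm of the solution to be known.

**Corollary 1.2.** *If $f$ has a global minimizer $v^*$, then $f(v^*)$ can be estimated to within $\epsilon\max\{1,\|v^*\|_p\}^2$ with the numbers of queries listed for (B).*

The lower bounds come from a hidden set of density $\epsilon^q$, which can carry $\ell_1$ weight $\epsilon$ inside the $\ell_p$ ball. Its columns attach a label to each of many other rows. We arrange that about $\epsilon^{-2}$ labels are needed to determine the optimal value of (B). A non-adaptive algorithm pays $\epsilon^{-q}$ queries for every label, whereas an adaptive one pays that price only once.

**Related work:** The closest results are [8] and [12]. The latter also treats the Euclidean ball, using $\max\{O(\epsilon^{-2}\log^2n),(1/\epsilon)^{O(1/\epsilon^2)}\}$ indices. At the other end of the range, Clarkson, Hazan and Woodruff [4] minimize convex quadratics over the simplex in time nearly linear in $n$. We know of no earlier dimension-free bounds for $1<p<2$.

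In nearby problems, principal submatrices are optimal among non-adaptive methods. This holds for Max-Cut [9] and, up to logarithms, for eigenvalues [14], in both cases at $\epsilon^{-4}$ queries. He [9] also proves an adaptive $\Omega(\epsilon^{-3})$ bound for Max-Cut. Polynomial adaptivity gaps are known for some dense graph properties [6, 7].

We borrow several techniques: moment matching [3, 11], the second-moment method for sparse regression [10], mirror descent [13] with sampled columns [4], and the quartile search of [1]. The new ingredients are the hard instance and a way to compute large coordinates of an iterate from coarse information alone.

**Organization:** Section 2 fixes the models and tools. Section 3 proves the lower bounds, and Section 4 proves all three upper bounds with one algorithm.

## 2 Preliminaries

Constants may depend on $p$, and $\epsilon$ is assumed sufficiently small. We put $\ell=\ln(1/\epsilon)$, and a tilde hides powers of $\ell$. The norms $\|\cdot\|_p$ are normalized by the number of coordinates, as is $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The ordinary dot product and length are $u\cdot v$ and $|u|$. The vector $v_B$ equals $v$ on $B$ and zero elsewhere. At the cost of doubling the queries, we assume that $A$ is symmetric.

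### 2.1 Query models

A query returns one entry of $A$, $d$ or $b$. A *non-adaptive* algorithm chooses all its queries before seeing any answer. A *principal-submatrix* algorithm chooses $k$ indices, reads all $\Theta(k^2)$ coefficients on them, and may then compute anything.

Replacing $b$ by $b/K$, for $K\ge1$, turns $f(v)$ into $f(Kv)/K^2$. Hence radius $K$ with error $\epsilon K^2$ reduces to radius $1$ with error $\epsilon$. We call this *rescaling*.

For each lower bound we give two input distributions. With probability close to one, their instances are valid and their optimal values are separated. It then suffices to show that, for every deterministic algorithm, the two distributions of answers have total variation distance at most $1/4$.

### 2.2 Tools

**Lemma 2.1** (Bernstein [2]). *For $1<p<2$ and $t\ge1$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with the same first $t$ moments and $\int|\xi|^p\,d\mu_1-\int|\xi|^p\,d\mu_0=\Omega(t^{-p})$.*

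Bernstein's theorem says that $|\xi|^p$ has uniform distance $\Omega(t^{-p})$ from the polynomials of degree at most $t$. The lemma is its Hahn–Banach dual, as in [3, 11].

**Lemma 2.2** ([15, Theorem 4.4.5]). *An $s\times M$ matrix of independent uniform signs has operator norm $O(\sqrt s+\sqrt M+u)$ with probability at least $1-2e^{-u^2}$.*

**Lemma 2.3** (Freedman [5]). *Suppose a martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $V$. Then its absolute value reaches $u$ with probability at most $2\exp(-u^2/(2V+2Bu))$.*

## 3 Lower Bounds and the Properties of the Hard Instance

The following theorem contains all the lower bounds in Theorem 1.1.

**Theorem 3.1.** *The following hold even if $d$ and $b$ are given for free.*

*(a) Every algorithm for (U) touches $\Omega(\epsilon^{-q})$ indices. For $p=1$, it touches $\Omega(n)$ indices.*

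*(b) Every non-adaptive algorithm for (U) makes $\Omega(\epsilon^{-q-2q/(q+2)})$ queries.*

*(c) Every algorithm for (B) makes $\tilde\Omega(\epsilon^{-4})$ queries, and every non-adaptive one makes $\tilde\Omega(\epsilon^{-q-2})$.*

### 3.1 The instance

Let $\rho$ be the reciprocal of a positive integer, and let $M\ge\epsilon^{-2}$ be an integer. Put
$$
\alpha=\epsilon\rho^{-1/q},\qquad\gamma=\epsilon\sqrt M,\qquad N=M^7/\rho,\qquad n=4N,
$$
where $1/q=0$ if $p=1$. We require $\alpha\le1$. When we take $\rho=\epsilon^q$, we first change $\epsilon$ by a constant factor so that $\epsilon^{-q}$ is an integer.

Split the indices into blocks $B_1,\dots,B_4$ of size $N$. Let $H\subseteq B_2$ be a uniformly random set of size $\rho N$. Split $B_4$ into $M$ equal groups, and let $m(j)$ be the group of $j$.

Each $i\in B_3$ receives an independent copy $(X_i,x_i)$ of a pair whose law we choose later. The *feature vector* $X_i$ is always uniform on $\{\pm1\}^M$, and the *label* $x_i$ satisfies $a:=\mathbf E x_i^2\le1$. Up to symmetry, the only entries of $A$ that can be nonzero are:

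- $A_{ij}=\alpha$ for $i\in B_1$ and $j\in H$;
- the *label entries* $A_{ij}\in[-1,1]$ for $i\in B_3$ and $j\in H$, which, given all the pairs, are independent with means $\alpha x_i$;
- $A_{ij}=X_{i,m(j)}$ for $i\in B_3$ and $j\in B_4$.

On the four blocks, $d$ takes the values $\epsilon$, $\epsilon\rho^{2/p-1}$, $\epsilon$ and $\epsilon/\gamma^2$. We set $b=-2\epsilon$ on $B_1$ and $b=0$ elsewhere.

Define $\psi\in\mathbb R^M$ and $\Gamma$ by
$$
\psi_m=\sqrt M\,\mathbf E[X_{im}x_i],\qquad\Gamma=\frac1{15-a-\|\psi\|_2^2/15}.
$$
Bessel's inequality gives $\|\psi\|_2^2\le a$, so $\Gamma=\Theta(1)$. The next lemma shows that the unconstrained value depends on $\|\psi\|_2$, while the norm of the solution depends on $\|\psi\|_p$.

**Lemma 3.2.** *With probability $1-O(1/M)$, the function $f$ is strictly convex and its minimizer $v^*$ satisfies:*

1. $f(v^*)=-\frac\epsilon4\bigl(1+\Gamma+O(1/M)\bigr)$;
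2. $\|v^*-v^*_{B_4}\|_p=O(1)$ *and* $\|v^*_{B_4}\|_p=4^{-1/p}\gamma\bigl(\frac4{15}\Gamma\|\psi\|_p+O(1/M)\bigr)$;
3. $f(v)-f(v^*)\ge\frac{\epsilon}{12\gamma^2}\|(v-v^*)_{B_4}\|_p^2$ *for every $v$.*

*Proof.* Substitute $v=(w_1,\rho^{-1/p}w_2,w_3,\gamma w_4)$. Let $(\cdot,\cdot)$ be the inner product with weight $1/(\rho N)$ on $B_2$ and $1/N$ elsewhere, and let $\|\cdot\|_*$ be its norm. Let $\bar w_1$ and $\bar w_2$ be the averages of $w$ over $B_1$ and $H$. Define
$$
(Pw_4)_i=\frac{\sqrt M}N\sum_{j\in B_4}X_{i,m(j)}w_{4,j},\qquad\Delta_{ij}=A_{ij}/\alpha-x_i\quad(i\in B_3,\ j\in H).
$$
Since $\alpha\rho^{-1/p}=\epsilon/\rho$, we obtain
$$
\frac4\epsilon f=\|w\|_*^2-2\bar w_1+\frac12\Bigl(\bar w_1\bar w_2+\bar w_2(x,w_3)+(w_3,Pw_4)+\frac{w_3^\top\Delta\, w_2|_H}{\rho N^2}\Bigr).\tag{1}
$$

Identify $\psi$ with the vector $(\psi_{m(j)})_{j\in B_4}$. The operator $P$ depends only on group averages. On vectors constant on each group, $P^*P$ acts as $\Sigma=\frac1N\sum_iX_iX_i^\top$.

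Because $|x_i|\le1/\alpha\le\sqrt M$, each of $\|\Sigma-I\|_F$, $(x,x)-a$ and $\|P^*x-\psi\|_*$ has expected square $O(M^2/N)$. In $\mathbf E\operatorname{tr}(\Delta\Delta^\top)^2$, only terms with a repeated row or column survive. Therefore
$$
\mathbf E\Bigl(\|\Delta\|_{\rm op}/\sqrt{\rho N^2}\Bigr)^4\le\frac{32M^2}{\rho N}.
$$
By Markov's inequality, with probability $1-O(1/M)$ the three quantities above and $\|\Delta\|_{\rm op}/\sqrt{\rho N^2}$ all have absolute value at most $1/M$.

On this event, the large bracket in (1) is at most $(1+O(1/M))\|w\|_*^2$ in absolute value. The quadratic part of (1) is thus at least $\frac13\|w\|_*^2$. This proves strict convexity and, since $p\le2$, item 3.

Without the term containing $\Delta$, the stationarity equations are
$$
w_1=1-\tfrac14\bar w_2,\quad w_2=-\tfrac14\bigl(\bar w_1+(x,w_3)\bigr)\mathbf 1_H,\quad w_3=-\tfrac14(\bar w_2x+Pw_4),\quad w_4=-\tfrac14P^*w_3.
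$$
Substitution shows that the gradient of (1) has norm $O(1/M)$ at
$$
w_1=1+\Gamma,\qquad w_2=-4\Gamma\mathbf 1_H,\qquad w_3=\Gamma(x+P\psi/15),\qquad w_4=-\tfrac4{15}\Gamma\psi.
$$
By strong convexity, the minimizer $w^*$ is within $O(1/M)$ of this point. The minimum of (1) equals $-\bar w_1^*$, which gives item 1.

Finally, $w_2^*$ vanishes outside $H$. Hence the $\ell_p$ norm of $v^*$ on each of the first three blocks is at most $\|w^*\|_*=O(1)$. Together with the formula for $w_4$, this gives item 2. ∎

*Proof of Theorem 3.1(a).* Set all labels and label entries to zero. Then $\|v^*\|_p=O(1)$ and $f(v^*)=-\frac\epsilon4(\frac{16}{15}+O(1/M))$. If we erase the entries between $B_1$ and $H$, the function remains convex, its minimizer is $\mathbf 1_{B_1}$, and its minimum is $-\epsilon/4$. After rescaling by a constant, these are instances of (U) whose values differ by $\Omega(\epsilon)$.

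The erased instance does not depend on $H$. An algorithm that touches $k$ of its indices therefore meets $H$ with probability at most $k\rho$. Otherwise it receives the same answers on both instances. Hence $k=\Omega(1/\rho)$.

For $p>1$, take $\rho=\epsilon^q$. For $p=1$, every $\rho$ is allowed. Keeping $\epsilon$ and $M$ fixed then gives $1/\rho=\Omega(n)$. ∎

We will use the following observation twice. A fixed set of $Q$ queries contains at most $\rho Q$ label entries in expectation over $H$. Consequently,
$$
\Pr_H[\text{it contains more than }10\rho Q\text{ label entries}]\le1/10.\tag{2}
$$

### 3.2 Unconstrained minimization

*Proof of Theorem 3.1(b).* Take $\rho=\epsilon^q$, so that $\alpha=1$, and let every label entry in row $i$ equal $x_i$. Let $k=\Theta(\epsilon^{-2q/(q+2)})$ be odd, and put $M=k^2$. Since $q>2$, we have $M\ge\epsilon^{-2}$.

In the first distribution, $x_i$ is an independent uniform sign, so $\psi=0$. In the second, split $\{1,\dots,M\}$ into $k$ parts of size $k$, and form $S$ by choosing one uniform element from each part. Then let $x_i=\mathrm{Maj}_S(X_i)$, the majority of the coordinates in $S$.

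Both distributions have $a=1$. In the second, $\psi$ is supported on $S$, and symmetry gives
$$
\|\psi\|_2^2=\frac1k\Bigl(\mathbf E\Bigl|\sum_{m\in S}X_{im}\Bigr|\Bigr)^2=\Omega(1).
$$
By Lemma 3.2, the optimal values differ by $\Omega(\epsilon)$. Hölder's inequality gives
$$
\gamma\|\psi\|_p\le\epsilon k\,(k/M)^{1/p-1/2}=\epsilon k^{1/2+1/q}=O(1).
$$
Thus $\|v^*\|_p=O(1)$ in both cases, and rescaling by a constant gives instances of (U).

Suppose $Q\le k/(1000\rho)$. By (2), except with probability $1/10$, the queried label entries lie in $s\le k/100$ rows determined by $H$. Reveal the pairs $(X_i,x_i)$ in these rows. The other feature vectors are independent of these pairs and have the same law in both cases.

The likelihood ratio of the revealed pairs is $L=\mathbf E_S\prod_i(1+x_i\mathrm{Maj}_S(X_i))$. Under the first distribution,
$$
\mathbf E L^2=\mathbf E_{S,S'}\bigl(1+\mathbf E_X[\mathrm{Maj}_S(X)\mathrm{Maj}_{S'}(X)]\bigr)^s,
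$$
where $S'$ is an independent copy of $S$.

Let $r=|S\cap S'|$, and let $W_j$ be the sum of the squared degree-$j$ Fourier coefficients of majority. These coefficients depend only on $j$, so the inner expectation is $\sum_{j\ge1}W_j\binom rj/\binom kj\le r/k$. Since $r\sim\mathrm{Bin}(k,1/k)$,
$$
\mathbf E L^2\le\mathbf E e^{sr/k}\le\exp(e^{1/100}-1)<1.02.
$$
The total variation distance of the answers is at most $\frac1{10}+\frac12\sqrt{0.02}<\frac14$. Hence $Q=\Omega(k/\rho)$. ∎

### 3.3 Minimization over the ball

We now make the two unconstrained values nearly equal, and hide whether the minimizer lies in the ball.

Let $t=\lceil\ell\rceil$, $M=\lceil t^6/\epsilon^2\rceil$ and $\rho\in\{1,\epsilon^q\}$. Then $\gamma=\Theta(t^3)$ and $\ln N=O(t)$. Take $\mu_0,\mu_1$ from Lemma 2.1. In distribution $\iota\in\{0,1\}$, draw $\xi\sim\mu_\iota^{\otimes M}$ and put $\beta=\xi/\sqrt M$. With independent standard Gaussians $g_i$ and $g_{ij}$, define the label entries by
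$$
y_i=\beta\cdot X_i+g_i,\qquad A_{ij}=\sin(\alpha y_i+g_{ij}).
$$
Given $\xi$, this is an instance from Section 3.1 with $x_i=e^{-1/2}\sin(\alpha y_i)/\alpha$ and $a\le2/e$.

**Lemma 3.3.** *There are numbers $z_0$ and $1\le K=O(t^3)$, independent of $\iota$, such that the following holds with probability $1-o(1)$. The value $\min_{\|v\|_p\le K}f(v)$ is $z_0+O(\epsilon M^{-1/3})$ if $\iota=0$, and at least $z_0+\Omega(\epsilon t^{-4})$ if $\iota=1$.*

*Proof.* Given $\xi$, the characteristic function of $y_i$ is $\varphi(u)=e^{-u^2/2}\prod_m\cos(u\beta_m)$. Direct computation gives
$$
a=\frac{1-\varphi(2\alpha)}{2e\alpha^2},\qquad\psi_m=e^{-1/2}\varphi(\alpha)\frac{\sqrt M\tan(\alpha\beta_m)}\alpha.
$$
For $|u|\le2$, we have $\ln\varphi(u)=-\frac{u^2}2(1+\|\xi\|_2^2+O(1/M))$.

Let $r_\iota=(\int|\xi|^p\,d\mu_\iota)^{1/p}$, so that $r_1-r_0=\Omega(t^{-2})$. With probability $1-o(1)$, both $\|\xi\|_2^2$ and $\|\xi\|_p^p$ are within $M^{-1/3}$ of their means. The first of these means does not depend on $\iota$.

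It follows that $a$, $\|\psi\|_2^2$ and $\Gamma$ are within $O(M^{-1/3})$ of numbers independent of $\iota$. Also, $\psi_m=\kappa_0\xi_m+O(M^{-1/3})$ for some $\kappa_0=\Theta(1)$ independent of $\iota$. Lemma 3.2 now provides $z_0$ and $\kappa=\Theta(1)$, both independent of $\iota$, such that
$$
f(v^*)=z_0+O(\epsilon M^{-1/3}),\qquad\|v^*_{B_4}\|_p=\gamma\kappa\bigl(r_\iota+O(M^{-1/6})\bigr).
$$

Put $K=\gamma\kappa(r_0+r_1)/2$, and note that $\gamma\kappa(r_1-r_0)=\Omega(t)$. If $\iota=0$, then $\|v^*\|_p\le K$, because the other blocks contribute $O(1)$. If $\iota=1$, every $v$ with $\|v\|_p\le K$ satisfies $\|(v-v^*)_{B_4}\|_p=\Omega(\gamma t^{-2})$. Item 3 of Lemma 3.2 finishes the proof. ∎

**Lemma 3.4.** *Let $s=\lfloor M/\ln N\rfloor$. Suppose an algorithm is given $H$ and all feature vectors, and adaptively reads at most $s/\alpha^2$ label entries. Its views under the two distributions have total variation distance $o(1)$.*

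*Proof.* Apply Lemma 2.2 with $u^2=2M$ to each of the at most $N^s\le e^M$ sets of $s$ rows. With probability $1-o(1)$, every such set $I$ satisfies $\sum_{i\in I}X_iX_i^\top\preceq C_0M\,\mathrm{Id}$, for an absolute constant $C_0$. Taking convex combinations gives
$$
\sum_i\omega_iX_iX_i^\top\preceq C_0M\,\mathrm{Id}\quad\text{whenever }\omega_i\in[0,1]\text{ and }\sum_i\omega_i\le s.\tag{3}
$$
Fix feature vectors satisfying (3). We help the algorithm by answering with $\alpha y_i+g_{ij}$ instead of its sine. This experiment is defined for every $\beta\in\mathbb R^M$.

The density of a transcript is the joint density of the queried entries, evaluated at the observed answers. Any $n_i$ fixed entries in row $i$ are Gaussian with mean $\alpha(\beta\cdot X_i)\mathbf 1$ and covariance $\mathrm{Id}+\alpha^2\mathbf 1\mathbf 1^\top$. Hence, if the transcript has $n_i$ entries from row $i$, its likelihood ratio against $\beta=0$ is
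$$
\exp\bigl(\beta\cdot U-\tfrac12\beta^\top J\beta\bigr),\qquad J=\sum_i\frac{\alpha^2n_i}{1+\alpha^2n_i}X_iX_i^\top,
$$
where $U$ is a function of the transcript.

By (3), the matrix $J'=C_0M\,\mathrm{Id}-J$ is positive semidefinite. After the last query, also reveal a fresh sample $U'\sim\mathcal N(J'\beta,J')$. With $G=(U+U')/\sqrt{C_0M}$ and $\xi=\sqrt M\beta$, the likelihood ratio becomes
$$
\exp\bigl(\sqrt{C_0}\,\xi\cdot G-C_0|\xi|^2/2\bigr).
$$
Under $\beta=0$, this has mean one for every $\xi\in\mathbb R^M$. Hence $G$ is a standard Gaussian vector under $\beta=0$.

Distribution $\iota$ therefore has likelihood ratio $\prod_mL_\iota(G_m)$, where $L_\iota(g)=\int e^{\sqrt{C_0}ug-C_0u^2/2}\,d\mu_\iota(u)$. Replacing one factor at a time bounds the total variation distance by $\frac M2\mathbf E|L_0(G_1)-L_1(G_1)|$. Since the first $t$ moments agree,
$$
\mathbf E\bigl(L_0(G_1)-L_1(G_1)\bigr)^2=\sum_{j\ge0}\frac{C_0^j}{j!}\Bigl(\int u^j\,d(\mu_0-\mu_1)\Bigr)^2\le4\sum_{j>t}\frac{C_0^j}{j!}=e^{-\Omega(t\ln t)}.
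$$
This is $o(M^{-2})$, because $\ln M=O(t)$. ∎

*Proof of Theorem 3.1(c).* After rescaling by $K$, Lemma 3.3 gives instances of (B) whose values differ by $\Omega(\epsilon t^{-10})$. Note that $s\ge\epsilon^{-2}$.

With $\rho=1$ we have $\alpha=\epsilon$, so Lemma 3.4 shows that $\epsilon^{-4}$ adaptive queries do not suffice. With $\rho=\epsilon^q$ we have $\alpha=1$, so (2) and Lemma 3.4 show that $\epsilon^{-q-2}/10$ non-adaptive queries do not suffice. Renaming the accuracy parameter gives both claims. ∎

## 4 Analysis of Algorithm 1

Convexity implies $d_i\ge-1/n$. If $n\le\epsilon^{-q/2}$, we read the whole input. Otherwise we replace $d_i$ by $\max\{d_i,0\}$. This preserves convexity and changes $f$ on the unit ball by at most $n^{-2}\sum_iv_i^2\le n^{-2/q}\le\epsilon$. We may therefore assume $d\ge0$.

We first handle a penalized problem. For $\lambda\in(0,1]$, let $F(v)=f(v)+\lambda\|v\|_p^p$, and let $v^\lambda$ be its unique minimizer. The gradient with respect to $\langle\cdot,\cdot\rangle$ is $\nabla F(v)_i=h(v)_i+\phi_i'(v_i)$, where
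$$
h(v)_i=\frac2n\sum_jA_{ij}v_j,\qquad\phi_i(a)=d_ia^2+b_ia+\lambda|a|^p.
$$

**Theorem 4.1.** *Suppose $\|v^\lambda\|_p\le K$ for a known constant $K$. With probability $1-O(\ell^{-4})$, Algorithm 1 returns $\min F$ to within $O(\epsilon)$. It can be implemented on a principal submatrix of order $\tilde O(\epsilon^{-q})$, with $\tilde O(\epsilon^{-q-2})$ non-adaptive queries, or with $\tilde O(\epsilon^{-\max\{q,4\}})$ adaptive queries. In the first two cases, the queries do not depend on $\lambda$.*

### 4.1 The algorithm

The algorithm runs mirror descent on all $n$ coordinates implicitly. Large coordinates are rare, so finding one takes many trials, and each trial must be cheap. We therefore give each coordinate a *scale* $\theta$, and restart it whenever its scale grows. Its value then depends only on gradient estimates of accuracy about $\epsilon\theta$.

Put $T=\lceil\ell^4/\epsilon^2\rceil$, $\eta=1/(\epsilon T)$ and $\Lambda=\ell/\epsilon$. The scales are the powers of two in $[1,1/\epsilon]$, and $N_\theta=\lceil\theta^{q-2}\rceil$. Let $\sigma(y)=\operatorname{sgn}(y)|y|^{q-1}$, and define the interval
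$$
I_i=\{a:\ |a|\le\epsilon^{1-q},\ \ d_i|a|\le4K+2,\ \ \lambda|a|^{p-1}\le4K+2\}.
$$
With $\Pi_i$ denoting projection onto $\sigma^{-1}(I_i)\subseteq[-1/\epsilon,1/\epsilon]$, one step is
$$
G_i(y,h)=\Pi_i\bigl(y-\eta\phi_i'(\sigma(y))-\eta h\bigr).
$$

Round $t$ will define a vector $\hat h_t^\theta$ for each scale $\theta$. These vectors determine the following state for every index $i$.

- Its *probes* are $s_1^\theta(i)=0$ and $s_{t+1}^\theta(i)=G_i(s_t^\theta(i),\hat h_t^\theta(i))$. Probe $\theta$ *fires* at the first $t$ with $|s_t^\theta(i)|\ge\theta$.
- Its *scale* $\theta_t(i)$ is the largest $\theta$ whose probe has fired by time $t$, or $1$ if there is none.
- We set $y_1(i)=0$. If $\theta_{t+1}(i)=\theta_t(i)$, then $y_{t+1}(i)=G_i(y_t(i),\hat h_t^{\theta_t(i)}(i))$. Otherwise $y_{t+1}(i)=0$.
- Its *value* is $v_t(i)=\sigma(y_t(i))$ if $|y_t(i)|\le4\theta_t(i)$, and $v_t(i)=0$ otherwise.

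> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. For each scale $\theta'$, draw $N_{\theta'}$ independent uniform indices, called *candidates*. Accept a candidate $j$ if $\theta_t(j)=\theta'$, and give it weight $\omega=v_t(j)/N_{\theta'}$.
> 2. For each accepted candidate, of scale $\theta'$, and each scale $\theta\le\Lambda/\theta'$, put $(j,\omega)$ in the list $\mathcal L_t^\theta$ independently with probability $\theta^{-2}$. Define $\hat h_t^\theta(i)=2\theta^2\sum_{(j,\omega)\in\mathcal L_t^\theta}A_{ij}\omega$.
> 3. Let $Z_t$ be the sum over accepted candidates of $\bigl(\frac12b_jv_t(j)+\lambda(1-\frac p2)|v_t(j)|^p\bigr)/N_{\theta'}$.
>
> Return $\frac1T\sum_tZ_t$.

States are computed only for candidates, using the following property.

**Locality.** To decide whether $\theta_t(j)=\theta'$, and to find $v_t(j)$ if so, we need only $d_j$, $b_j$, and $\hat h_r^\theta(j)$ for $\theta\ge\theta'$ and $r<t$. Indeed, these determine all probes of scale at least $\theta'$. If $\theta_t(j)=\theta'>1$, the last restart occurred when probe $\theta'$ fired. If $\theta_t(j)=1$, there has been no restart.

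### 4.2 Accuracy and cost

Let $R_t=\frac1n\sum_i\theta_t(i)^q$. Let $R\ge1$ be a constant to be chosen later, and take $\epsilon$ small in terms of $R$. Let $\tau$ be the first $t\le T$ with $R_t>R$, or $T+1$ if there is none. For $t<\tau$, we have $\|v_t\|_1=O(R)$, and hence $|\nabla F(v_t)_i|=O(R)$.

A candidate of scale $\theta'$ has weight $O(\theta')$. Given the past, the squared weights in round $t$ have expected sum
$$
\frac1n\sum_j\frac{v_t(j)^2}{N_{\theta_t(j)}}=O(R_t).\tag{4}
$$
Write $e_t^\theta(i)=\hat h_t^\theta(i)-h(v_t)_i$ and $\delta=\ell^{-1/2}$.

**Lemma 4.2.** *Fix $i$ and $\theta$, and let $c_t\in[-1,1]$ be determined by the rounds before $t$. With probability $1-e^{-\Omega(\ell^2)}$, we have $|\eta\sum_{t<r}c_te_t^\theta(i)|\le\delta\theta$ for all $r\le\tau$.*

*Proof.* The conditional mean of $\hat h_t^\theta(i)$ is $h(v_t)_i$ with the indices of scale above $\Lambda/\theta$ omitted. Since $|v_t(j)|=O(\theta_t(j)^{q-1})$, the omitted part is $O(R\theta/\Lambda)$ for $t<\tau$. The total bias is thus $O(\eta TR\theta/\Lambda)=O(R\theta/\ell)$.

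Expose the candidates one at a time. Each contributes $O(\eta\theta^2\theta')=O(\eta\Lambda\theta)=O(\theta/\ell^3)$. By (4), the conditional variances sum to $O(\eta^2T\theta^2R)=O(R\theta^2/\ell^4)$. Apply Lemma 2.3 with $u=\theta/\ell$. ∎

Let $S_t=\eta\sum_{r<t}e_r^\theta(i)$. Call $i$ *good* if, for every $\theta$, the conclusion of Lemma 4.2 holds for each of these three sequences:

- $c_t=1$;
- $c_t=\mathbf 1\{\theta_t(i)=\theta\}\,v_t(i)/(4\theta)^{q-1}$;
- $c_t=S_t/(\delta\theta)$, clipped to $[-1,1]$.

For a good index, the first and third sequences give
$$
\eta^2\sum_{t<\tau}e_t^\theta(i)^2=S_\tau^2-2\eta\sum_{t<\tau}S_te_t^\theta(i)\le3\delta^2\theta^2.\tag{5}
$$

**Lemma 4.3.** *Let $y_r,y'_r\in\sigma^{-1}(I_i)$. If $y_{t+1}=G_i(y_t,h_t)$ and $y'_{t+1}=G_i(y'_t,h'_t)$ for $r\le t<r'$, then*
$$
|y_{r'}-y'_{r'}|\le|y_r-y'_r|+\max_{r\le k<r'}\Bigl|\eta\sum_{k\le t<r'}(h_t-h'_t)\Bigr|.
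$$

*Proof.* The function $\phi_i'(\sigma(y))=2d_i\sigma(y)+b_i+\lambda py$ is nondecreasing and $O(1)$-Lipschitz on $\sigma^{-1}(I_i)$. Hence both $y\mapsto y-\eta\phi_i'(\sigma(y))$ and $\Pi_i$ are nondecreasing and $1$-Lipschitz. It follows that
$$
y_{t+1}-y'_{t+1}=\kappa_t\bigl(\kappa'_t(y_t-y'_t)-\eta(h_t-h'_t)\bigr)\quad\text{for some }\kappa_t,\kappa_t'\in[0,1].
$$
After unrolling, the coefficients of the terms $-\eta(h_t-h'_t)$ lie in $[0,1]$ and are nondecreasing in $t$. Summation by parts gives the bound. ∎

The next lemma shows that a coordinate reaches a large scale only after earning a large negative regret. Restarting prevents it from losing that gain.

**Lemma 4.4.** *There are $c,C>0$, depending only on $p$, such that every good $i$ and every $a\in I_i$ satisfy*
$$
\eta\sum_{t<\tau}\nabla F(v_t)_i\,(v_t(i)-a)\le-c\,\theta_\tau(i)^q+C|a|^p+C.
$$

*Proof.* We omit the argument $i$ from the state, and consider only times up to $\tau$. Let $x_1=0$ and $x_{t+1}=G_i(x_t,h(v_t)_i)$. Then $|x_{t+1}-x_t|=O(\eta R)\le\delta$, and Lemma 4.3 gives $|s_t^\theta-x_t|\le2\delta\theta$.

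Thus $|x_t|\le(1+2\delta)\theta$ before probe $\theta$ fires. At the firing time,
$$
(1-2\delta)\theta\le|x_t|\le(1+3\delta)\theta.
$$
In particular, probes fire one at a time in increasing order, and the scale changes only by doubling.

Consider the phase $[r,r')$ of rounds before $\tau$ in which the scale is $\theta$. Let $\tilde y$ be the result of its last update, before any restart. We have $y_r=0$ and $|x_r|\le(1+3\delta)\theta$. By Lemma 4.3, both $|y_t-x_t|$ during the phase and $|\tilde y-x_{r'}|$ are at most $(1+5\delta)\theta$.

Also, $|x_t|\le2(1+3\delta)\theta$ for $t\le r'$, because probe $2\theta$ does not fire before $r'$. For the top scale, this bound holds because $1/\epsilon<2\theta$. We draw two conclusions:

- Throughout the phase, $|y_t|\le4\theta$, so $v_t(i)=\sigma(y_t)$. Likewise $|\tilde y|\le4\theta$.
- If the phase ends with a doubling, then $|\tilde y|\ge2(1-2\delta)\theta-(1+5\delta)\theta\ge\theta/2$.

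Let $\hat g_t=\nabla F(v_t)_i+e_t^\theta(i)$. By (5) and $\eta^2T\le\ell^{-4}$, we have $\eta^2\sum_{t<\tau}\hat g_t^2\le7\delta^2\theta^2$. The convex function $\Psi(y)=|y|^q/q-ay$ is minimized at $\sigma^{-1}(a)$, so $\Pi_i$ does not increase it. Taylor's theorem gives
$$
\Psi\bigl(G_i(y_t,\hat h_t^\theta(i))\bigr)\le\Psi(y_t)-\eta\hat g_t(v_t(i)-a)+O(\theta^{q-2})\eta^2\hat g_t^2.
$$
Sum this over the phase. Since $i$ is good, replacing $\hat g_t$ by $\nabla F(v_t)_i$ in the linear term costs at most $\delta\theta(4\theta)^{q-1}+2\delta\theta|a|$. The phase therefore contributes at most
$$
-|\tilde y|^q/q+5\theta|a|+O(\delta\theta^q)
$$
to the sum in the lemma.

If $\theta_\tau\ge2$, the phase of scale $\theta_\tau/2$ ended with a doubling. Summing over the phases gives, in all cases, the bound
$$
1-(\theta_\tau/4)^q/q+10\theta_\tau|a|+O(\delta\theta_\tau^q).
$$
Young's inequality completes the proof. ∎

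*Proof of Theorem 4.1.* Obtain $u$ from $v^\lambda$ by zeroing the coordinates of magnitude above $\epsilon^{1-q}/2$. Since $(p-1)(q-1)=1$, we have $\|u-v^\lambda\|_1=O(\epsilon)$. Zeroing cannot increase the diagonal or penalty terms, so $F(u)\le\min F+O(\epsilon)$. Stationarity gives $2d_i|v_i^\lambda|+\lambda p|v_i^\lambda|^{p-1}\le2K+1$. Hence $2u_i\in I_i$ for every $i$.

By Lemma 4.2 and Markov's inequality, with probability at least $1-\epsilon$ all but an $\epsilon^{q+1}$ fraction of the indices are good. Any other index violates the inequality in Lemma 4.4 by at most $O(R\epsilon^{-q})$. Averaging over $i$ gives, for $w\in\{0,u,2u\}$,
$$
\mathcal R(w):=\frac1T\sum_{t<\tau}\langle\nabla F(v_t),v_t-w\rangle\le\epsilon\bigl(-cR_\tau+C\|w\|_p^p+C+1\bigr).\tag{6}
$$
On the other hand, convexity gives
$$
\mathcal R(u)\ge\frac1T\sum_{t<\tau}\bigl(F(v_t)-F(u)\bigr)\ge-O(\epsilon).\tag{7}
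$$
Together these bound $R_\tau$ by a constant depending only on $p$ and $K$. Choosing $R$ larger than that constant forces $\tau=T+1$.

Now (6) and (7) give $\frac1T\sum_tF(v_t)=\min F+O(\epsilon)$. They also give $|\mathcal R(0)|=O(\epsilon)$, where the lower bound uses $\mathcal R(0)=2\mathcal R(u)-\mathcal R(2u)$. The conditional mean of $Z_t$ is
$$
\tfrac12\langle b,v_t\rangle+\lambda(1-\tfrac p2)\|v_t\|_p^p=F(v_t)-\tfrac12\langle\nabla F(v_t),v_t\rangle.
$$
These means therefore average to within $O(\epsilon)$ of $\min F$.

Each summand of $Z_t$ is $O(|\omega|)$. By (4), the conditional variance of $Z_t$ is $O(R)$ for $t<\tau$. Chebyshev's inequality for the stopped martingale bounds the probability of a further error $\epsilon$ by $O(1/(T\epsilon^2))=O(\ell^{-4})$.

It remains to count the queries.

*Principal submatrix.* All candidates can be drawn in advance. There are $T\sum_\theta N_\theta=\tilde O(\epsilon^{-q})$ of them, and only their coefficients are used.

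*Non-adaptive queries.* By locality, an entry between candidates drawn for scales $\theta$ and $\theta'$ can be needed only if $\theta\theta'\le\Lambda$. The number of such pairs is at most
$$
T^2\sum_{\theta\theta'\le\Lambda}N_\theta N_{\theta'}=\tilde O(\epsilon^{-4}\Lambda^{q-2})=\tilde O(\epsilon^{-q-2}).
$$

*Adaptive queries.* In a round $t<\tau$, the expected number of accepted candidates is $\frac1n\sum_jN_{\theta_t(j)}\le2R$. The lists of scale at least $\theta$ from these rounds thus have expected total length $O(T/\theta^2)$. By locality, the expected number of queries before round $\tau$ is at most
$$
\sum_\theta TN_\theta\cdot O(T/\theta^2)=\tilde O\bigl(\epsilon^{-4}\max_\theta\theta^{q-4}\bigr)=\tilde O(\epsilon^{-\max\{q,4\}}).
$$
Stopping at $\ell^4$ times this bound adds at most $\ell^{-4}$ to the failure probability. ∎

### 4.3 Removing the penalty

*Proof of the upper bounds in Theorem 1.1.* Let $v^*$ minimize $f$ over the unit ball, with value $z$. By Lagrange duality, $z$ is the maximum of the concave function
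$$
D(\lambda)=\inf_v\bigl(f(v)+\lambda\|v\|_p^p\bigr)-\lambda,\qquad\lambda\ge0.
$$
A maximizer $\lambda^*$ satisfies $\nabla f(v^*)=-\lambda^*p\,\sigma^{-1}(v^*)$. If $\lambda^*>0$, then $\|v^*\|_p=1$, and so $\lambda^*p=-\langle\nabla f(v^*),v^*\rangle\le-\langle b,v^*\rangle\le1$. Thus $\lambda^*\in[0,1]$.

Let $\lambda>0$ with $\lambda\ge\lambda^*/4$. Optimality of $v^\lambda$ and convexity of $f$ give
$$
\lambda\bigl(\|v^\lambda\|_p^p-1\bigr)\le f(v^*)-f(v^\lambda)\le\lambda^*p\|v^\lambda-v^*\|_p\le8\lambda\bigl(\|v^\lambda\|_p+1\bigr).
$$
Hence $\|v^\lambda\|_p$ is bounded by a constant depending only on $p$. For such $\lambda\le1$, Theorem 4.1 estimates $D(\lambda)$ to within some known $\epsilon'=O(\epsilon)$.

Maintain an interval containing $\lambda^*$, starting with $[0,1]$. Estimate $D$ at its three interior quartiles, each of which is at least $\lambda^*/4$.

- If two estimates differ by more than $2\epsilon'$, concavity lets us discard the part beyond the worse point. This removes at least a quarter of the interval.
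- Otherwise the three true values agree to within $4\epsilon'$. Concavity then bounds $D$ on the whole interval by its middle value plus $8\epsilon'$, and we return the middle estimate.

If the length falls below $\epsilon$, we return an estimate at the right endpoint. This is accurate because $D(\lambda)+\lambda$ is nondecreasing.

There are $O(\ell)$ calls to Algorithm 1, each with fresh randomness, and all succeed with probability $1-o(1)$. In the two non-adaptive implementations, the queries for all calls can be made in advance. Dividing $\epsilon$ by a constant completes the proof. ∎

*Proof of Corollary 1.2.* For each power of two $K\in[1,2/\epsilon]$, use rescaling to estimate $\min_{\|v\|_p\le K}f(v)$ to within $\epsilon K^2$. Taking medians makes all the estimates $\hat z_K$ accurate simultaneously with probability $2/3$. Return $\hat z=\min_K(\hat z_K+\epsilon K^2)$, which is at least $f(v^*)$.

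If $\|v^*\|_p\le1/\epsilon$, the smallest $K\ge\|v^*\|_p$ gives $\hat z\le f(v^*)+8\epsilon\max\{1,\|v^*\|_p\}^2$. Otherwise $K=1$ gives $\hat z\le2\epsilon$, while $f(v^*)=\frac12\langle b,v^*\rangle\ge-\epsilon\|v^*\|_p^2$. Replacing $\epsilon$ by $\epsilon/8$ proves the claim. ∎

## References

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. In *NIPS*, 2011.

[2] S. Bernstein. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 2, 1938.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[4] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59, 2012.

[5] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

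[6] O. Goldreich and D. Ron. Algorithmic aspects of property testing in the dense graphs model. *SIAM J. Comput.*, 40, 2011.

[7] O. Goldreich and A. Wigderson. Non-adaptive vs adaptive queries in the dense graph testing model. In *FOCS*, 2021.

[8] K. Hayashi and Y. Yoshida. Minimizing quadratic functions in constant time. In *NIPS*, 2016. arXiv:1608.07179.

[9] S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[10] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4, 2010.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[12] A. Levi and Y. Yoshida. Sublinear-time quadratic minimization via spectral decomposition of matrices. In *APPROX/RANDOM*, 2018. arXiv:1806.10626.

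[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. In *SODA*, 2025. arXiv:2411.03227.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
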